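\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\bm{1}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Delegation in\\ Hierarchical Population Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the worst-case efficiency lost when capacity constraints in a population game are enforced by a hierarchy of proxies. We use the framework of Chen, Martins, and Arcak, with an outside option and with the hierarchy fixed before the payoffs are known. There are $d$ strategies, and a proxy with more than $k$ options may impose only box constraints. A hierarchy is safe if every state it admits is feasible. For polynomially many linear capacity constraints, we construct a safe three-layer hierarchy of polynomial size that loses a factor of at most $\sqrt{d/k}$, up to logarithms, in every concave potential game. We then give explicit constraints for which every safe hierarchy of size $N$ loses a factor $\Omega(\sqrt{d/k}/(\log^3N\log^2d))$ in some game, whatever its depth and learning rules. For a road network with $n$ entry links and $n$ exit links, the best loss with bounded $k$ and polynomial size is $\sqrt n$, up to logarithms.
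\end{abstract}

\section{Introduction}

Population games describe how many small agents spread over a set of strategies in response to payoffs \cite{Sandholm}. In routing and resource allocation, the resulting distribution must also respect capacities. Learning rules that preserve constraints were proposed in \cite{Barreiro} for box constraints and in \cite{ChenBR} for convex sets. Both assume that individuals know the constraints. The payoff mechanism of \cite{Martinez} achieves feasibility asymptotically. Recently, Chen, Martins, and Arcak \cite{CMA} let individuals choose freely among proxies, which pass their clients on to further proxies and finally to strategies. Each proxy keeps its allocation in a fixed convex set. If these sets are chosen well, the social state is always feasible, although no individual knows the constraints.

The sets are designed in \cite{CMA} for an example with three routes, which leaves open how the method scales. One can always hand the whole constraint set to a single proxy, but that proxy is a central planner. The appeal of a hierarchy is that many narrow proxies, arranged in enough layers, might do the same job. To study this, we say that a hierarchy has \emph{span} at most $k$ if every proxy with more than $k$ options imposes only box constraints. The hierarchy is \emph{safe} if it admits only feasible states. Its \emph{price of delegation} is the factor by which the feasible set must be shrunk toward an outside option to fit among the states it admits.

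This paper makes two contributions. First, for any $M$ linear capacity constraints on $d$ strategies and any $2\le k\le d$, we construct a safe three-layer hierarchy with span at most $k$, size $O(d^2\log d)$, and price
\[
O\big(\sqrt{d/k}\,\log d\,\log^2(dM)\big).
\]
Second, we give an explicit system of at most $d$ constraints for which every safe hierarchy of span at most $k$ and size $N$ has price
\[
\Omega\big(\sqrt{d/k}\,/(\log^3N\,\log^2d)\big).
\]
The lower bound allows any number of layers and arbitrary convex sets for proxies with at most $k$ options. The loss occurs in a game with constant payoffs, under every learning rule. Thus, in the worst case and at polynomial size, layers beyond the third gain only logarithmic factors. If $k\le d^{1-\varepsilon}$, a bounded price requires size $\exp(d^{\varepsilon/6-o(1)})$. As in \cite{CMA}, the proxies' sets do not depend on time, on payoffs, or on the number of clients.

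The lower bound views a hierarchy as a circuit of convex monotone gates, and the closest earlier results come from circuit complexity. Jukna and Seiwert \cite{JS} proved approximation lower bounds for $(\max,+)$ circuits. Hertrich and Stargalla \cite{HS} proved exponential lower bounds for computing maximum-weight perfect matchings when positive scalar gates are also allowed. Strong bounds are known for monotone Boolean circuits for matching \cite{CGRSS,Rao} and for monotone real circuits \cite{Pudlak}. These works concern gates with two arguments, and the general reduction from $k$ arguments to two in \cite{HP} has a cost exponential in $k$. Our proof follows the gate-by-gate approximation method of Razborov \cite{Razborov,AB}. We replace its sunflower step by a convexity argument, applied at two scales, which gives the sharp factor $\sqrt k$.

The factor $\sqrt d$ is also familiar from succinct approximation of set functions \cite{GHIM,Sketch}, where splitting coordinates by size, as in our upper bound, is standard. The lower bounds there rely on the function being hard to describe or to query. Our constraints have a short description that is fully known to the designer.

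Section~\ref{sec:pre} collects notation and standard facts. Section~\ref{sec:prob} defines the price of delegation. Section~\ref{sec:main} proves the two bounds, and Section~\ref{sec:app} treats a road network.

\section{Preliminaries}
\label{sec:pre}

Write $[m]=\{1,\ldots,m\}$ and let $\Delta^m$ be the probability simplex in $\R^m$. The indicator vector of a set $U$ is $\one_U$, and $\bm e_i=\one_{\{i\}}$. Vector inequalities and the maximum $\bm p\vee\bm p'$ are entrywise. A set $\C\subseteq\R^d_+$ is \emph{down-closed} if $\bm0\le\bm x'\le\bm x\in\C$ implies $\bm x'\in\C$. The support function of a compact set $\C$ is $h_\C(\bm p)=\max_{\bm x\in\C}\bm p^T\bm x$. Logarithms are natural unless a base is shown, and implied constants are absolute.

A unit population uses the strategies $1,\ldots,d$ and an outside option with payoff zero. We record the social state by the masses on the $d$ strategies, so it lies in $\mathcal X=\{\bm x\in\R^d_+:\one^T\bm x\le1\}$.

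\begin{definition}[Nash equilibrium within $\C$]
For $F:\mathcal X\to\R^d$ and compact $\C\subseteq\mathcal X$, the set $\mathrm{NE}_\C(F)$ consists of all $\bm x^*\in\C$ with $(\bm x-\bm x^*)^TF(\bm x^*)\le0$ for every $\bm x\in\C$.
\end{definition}

We call $F$ a \emph{concave potential game} if $F=\nabla\Phi$ with $\Phi$ concave, and we normalize $\Phi(\bm0)=0$. For constant payoffs $F\equiv\bm p$, the potential $\bm p^T\bm x$ is the average payoff.

We use three standard facts.

\begin{fact}[Tail bound]\label{f:tail}
Let $X_1,\ldots,X_n\in[0,1]$ be random variables with $\mathbb E[X_j\mid X_1,\ldots,X_{j-1}]\le\mu_j$, where the $\mu_j$ are constants with sum at most $\mu$. Then $\Pr[\sum_jX_j>2\mu+\ell]\le e^{-\ell}$ for every $\ell\ge0$.
\end{fact}

This follows from $e^{X}\le1+2X$ on $[0,1]$ and Markov's inequality.

\begin{fact}[Centerpoints \cite{Rado,Matousek}]\label{f:center}
For any $\bm z_1,\ldots,\bm z_n\in\R^m$, not necessarily distinct, there is a point $\bm z$ in their convex hull such that, for every $\bm y\in\R^m$, at least $n/(m+1)$ indices $i$ satisfy $(\bm z_i-\bm z)^T\bm y\ge0$.
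\end{fact}

\begin{fact}[Counting half-spaces]\label{f:count}
For any $\bm z_1,\ldots,\bm z_n\in\R^m$, there are at most $(n+1)^m$ sets of the form $\{i:\bm z_i^T\bm y\ge0\}$ with $\bm y\in\R^m$.
\end{fact}

This is Sauer's lemma \cite{Sauer}, since the family has VC dimension at most $m$.

\section{Problem Formulation}
\label{sec:prob}

We begin with a routing example, then recall the framework of \cite{CMA} and state the design problem.

\subsection{Illustrative example}
\label{subsec:example}

Travelers cross a city using one of $n$ entry links and one of $n$ exit links. Each of these links has capacity $1/n$. Every entry is joined to every exit by a road of unlimited capacity, so there are $d=n^2$ routes. A route has payoff $1$ when its road is clear and $0$ otherwise. The designer does not know which roads will be clear.

Suppose that a navigation app sends a fraction $1/n$ of the travelers to each entry, where a local proxy assigns exits. If the proxies are unconstrained, all of them may pick the same exit and overload it by a factor $n$. If each proxy may send at most $1/n$ of its clients to any exit, no link is overloaded. However, when the clear roads form a perfect matching, only a fraction $1/n$ of the travelers obtain a clear route, although the network could serve everyone.

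The loss disappears if one proxy controls all $n^2$ routes, or if the app offers $n!$ channels, one for each perfect matching. We ask what can be achieved between these extremes.

\subsection{Hierarchical framework}

A hierarchy has $L$ layers. Layer $i$ contains $n^i$ decision groups, and the single group of layer $1$ consists of the individuals. Group $(i,j)$ has $d^{i,j}$ options and a state $\bm s^{i,j}$ in a nonempty compact convex set $\K^{i,j}\subseteq\Delta^{d^{i,j}}$. Put
\[
\bm T^i=\mathrm{blkdiag}(\bm s^{i,1},\ldots,\bm s^{i,n^i}).
\]
Each option of layer $i$ corresponds to a column of a fixed column-stochastic matrix $\bm W^i$. This column divides the option's clients among the groups of layer $i+1$ or, when $i=L$, among the strategies and the outside option. The social state $\bm x\in\mathcal X$ is
\begin{equation}\label{eq:x}
\bm W^L\bm T^L\cdots\bm W^1\bm T^1
\end{equation}
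with the outside coordinate deleted. The \emph{admissible set} $\K$ is the set of all social states obtained with $\bm s^{i,j}\in\K^{i,j}$.

The payoff of an option is the average payoff of its clients. Each group revises its state by a learning rule that keeps it in $\K^{i,j}$, so $\bm x(t)\in\K$ at all times. If each rule is at rest exactly at the best responses within $\K^{i,j}$, the social state at every rest point lies in $\mathrm{NE}_\K(F)$ \cite[Thm.~1]{CMA}. Conditions for convergence in potential games are given in \cite[Thm.~2]{CMA}. Our results concern $\K$ itself and do not depend on the rules.

\subsection{Problem description}

The feasible states are given by $M\ge1$ capacity constraints:
\begin{equation}\label{eq:D}
\D=\{\bm x\in\mathcal X:\bm a_r^T\bm x\le1,\ r\in[M]\},\qquad\bm a_r\in\R^d_+.
\end{equation}

\begin{definition}[Size and span]
The size $N$ of a hierarchy is $d$ plus the number of nonzero entries of $\bm W^1,\ldots,\bm W^L$. A group is \emph{free} if its set is the whole simplex. It is a \emph{box group} if its set is cut from the simplex by bounds $\bm l\le\bm s\le\bm u$. For $k\ge2$, the hierarchy has span at most $k$ if every group with more than $k$ options is a box group.
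\end{definition}

Free groups are box groups, so they may have any number of options.

\begin{definition}[Safety and price of delegation]
A hierarchy is safe for $\D$ if $\K\subseteq\D$. Its price of delegation is then $\inf\{\rho\ge1:\D\subseteq\rho\K\}$, with $\inf\emptyset=\infty$.
\end{definition}

The next lemma explains both notions in terms of equilibria.

\begin{lemma}[Equilibrium interpretation]\label{l:meaning}
(a) If $\K\not\subseteq\D$, there is a constant payoff function $F$ with $\mathrm{NE}_\K(F)\cap\D=\emptyset$.

(b) If $\D\subseteq\rho\K$ with $\rho\ge1$, then in every concave potential game each $\bm x^*\in\mathrm{NE}_\K(F)$ satisfies $\Phi(\bm x^*)\ge\rho^{-1}\max_\D\Phi$.
\end{lemma}

\begin{proof}
For (a), choose $r$ with $h_\K(\bm a_r)>1$ and take $F\equiv\bm a_r$. Every equilibrium maximizes $\bm a_r^T\bm x$ over $\K$. For (b), concavity shows that $\bm x^*$ maximizes $\Phi$ over $\K$. Hence $\Phi(\bm x^*)\ge\Phi(\bm x/\rho)\ge\Phi(\bm x)/\rho$ for all $\bm x\in\D$.
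\end{proof}

\textbf{Main Problem}: Find the smallest price that safe hierarchies of given span and size can guarantee for all capacity constraints (\ref{eq:D}), with no restriction on the number of layers.

\section{Analysis}
\label{sec:main}

Section~\ref{subsec:upper} gives the construction. Section~\ref{subsec:circuits} proves an inequality for circuits, from which Section~\ref{subsec:lower} derives the matching lower bound.

\subsection{A Three-Layer Design}
\label{subsec:upper}

\begin{theorem}[Upper bound]\label{t:upper}
Let $2\le k\le d$ and let $\D$ be as in (\ref{eq:D}). There is a safe three-layer hierarchy, with individuals choosing freely, that has span at most $k$, size $O(d^2\log d)$, and price
\[
O\big(\sqrt{d/k}\,\log d\,\log^2(dM)\big).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Change of units.} Let $\bm b$ maximize $\sum_i\log x_i$ over $\D$. Its entries are positive, and first-order optimality gives $\sum_ix_i/b_i\le d$ on $\D$. Put $\bm a_0=\one$, $y_i=x_i/b_i$, and $\alpha_{ri}=a_{ri}b_i$. In the coordinates $\bm y$, used throughout this proof,
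\[
\D=\Big\{\bm y\ge\bm0:\sum_i\alpha_{ri}y_i\le1,\ r=0,\ldots,M\Big\},
\]
and
\begin{equation}\label{eq:units}
\sum_i\alpha_{ri}\le1\ \text{ for all }r,\qquad\one^T\bm y\le d\ \text{ on }\D.
\end{equation}
Let $\bar y_i=\max\{t:t\bm e_i\in\D\}$.

\emph{Step 2: Channels.} Individuals choose freely among groups in layer 2, called channels. Each channel has its own free proxies in layer 3. All mass not assigned below goes to the outside option. We describe a channel by the set of states it generates when it receives the whole population. There are three types.

The first generates $[0,1]^d$. It has one option, which sends a fraction $b_i$ to a proxy choosing between strategy $i$ and the outside option, for each $i$.

The second generates $\mathrm{conv}\{\bm0,\bar y_1\bm e_1,\ldots,\bar y_d\bm e_d\}$. It passes everyone to one proxy. This proxy has the outside option and, for each $i$, an option sending a fraction $\bar y_ib_i\le1$ to strategy $i$.

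The third type is specified by at most $k'=k-1$ disjoint nonempty \emph{cells} $B_j\subseteq[d]$. With $\bar\alpha_{rj}=\max_{i\in B_j}\alpha_{ri}$, it generates all $\bm y\ge\bm0$ supported on $\bigcup_jB_j$ such that
\begin{equation}\label{eq:channel}
\sum_j\bar\alpha_{rj}\sum_{i\in B_j}y_i\le1,\qquad r=0,\ldots,M.
\end{equation}
To realize it, give the channel the outside option and one option per cell, and impose $\sum_j(\bar\alpha_{rj}/\bar\alpha_{0j})s_j\le1$ for all $r$. Option $j$ leads to a proxy that has the outside option and, for each $i\in B_j$, an option sending a fraction $b_i/\bar\alpha_{0j}\le1$ to strategy $i$. This proxy can produce exactly the nonnegative vectors on $B_j$ with $\sum_{i\in B_j}y_i\le s_j/\bar\alpha_{0j}$, as required.

All these sets are convex, down-closed, and contained in $\D$. The admissible set is the convex hull of their union, so it has the same three properties. The hierarchy is therefore safe, and its span is at most $k$.

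\emph{Step 3: Choice of cells.} Put $\nu=\lceil\sqrt{d/k'}\rceil$, so that $d\le\nu^2k'$. Call $t$ a \emph{level} if $t\in\{\nu,2\nu,4\nu,\ldots\}$ and $t\le d/\nu$. For a level $t$, place each strategy with $\bar y_i\ge t$ independently and uniformly in a table of $\nu\times k'$ cells. These strategies satisfy $t\alpha_{ri}\le1$ for all $r$. The nonempty cells of each row define a channel of the third type.

Fix $U$ with $t\one_U\in\D$. All members of $U$ are in the table, and $|U|\le d/t$ by (\ref{eq:units}). Call a cell \emph{occupied} if it meets $U$. Let $J=\nu k'+\nu+2\nu(M+1)$ and $\ell=\log(2J)$. We claim that, with probability at least $1/2$, all of the following hold:
\begin{enumerate}
\item[(i)] each cell has at most $2+\ell$ members of $U$;
\item[(ii)] each row has at most $2|U|/\nu+\ell$ members of $U$;
\item[(iii)] for each row and each $r$, the sum of $t\alpha_{ri}$ over $i\in U$ in that row is at most $2+\ell$;
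\item[(iv)] for each row and each $r$, the sum of $t\alpha_{ri}$ over $i\notin U$ in occupied cells of that row is at most $4+3\ell$.
\end{enumerate}
The means in (i), (ii), and (iii) are at most $d/(t\nu k')\le1$, $|U|/\nu$, and $1/\nu$, respectively. Given a placement of $U$ that satisfies (ii), the mean in (iv) is, by (\ref{eq:units}), at most
\[
t\,\frac{2|U|/\nu+\ell}{\nu k'}\le\frac{(2+\ell)d}{\nu^2k'}\le2+\ell.
\]
Fact~\ref{f:tail} and a union bound over the $J$ conditions prove the claim.

Let $\bm y$ be the restriction of $t\one_U$ to one row. By (i), (iii), and (iv), the left side of (\ref{eq:channel}) is at most
\[
(2+\ell)\sum_{j\text{ occupied}}t\bar\alpha_{rj}\le(2+\ell)(6+4\ell)=:\beta.
\]
Summing over the rows gives $t\one_U\in\nu\beta\K$ whenever the channels of this table are included.

Draw $d+1$ independent tables for the level $t$. The probability that some $U$ fails in all of them is at most $2^d2^{-(d+1)}<1$. Fix tables for which no $U$ fails in all, do this for every level, and include their channels together with the first two types. Each table contributes $O(d)$ to the size, so the size is $O(d^2\log d)$.

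\emph{Step 4: The price.} For $\bm y\in\D$ and a level $t$, put $U_t=\{i:t<y_i\le2t\}$. Then $t\one_{U_t}\in\D$, and
\[
\bm y\le\nu\one+\sum_{i:\,y_i>d/\nu}\bar y_i\bm e_i+\sum_t2t\one_{U_t}.
\]
The first sum has fewer than $\nu$ terms by (\ref{eq:units}), and there are at most $1+\log_2d$ levels. Since $\K$ is convex and down-closed, $\bm y\in\rho\K$ for
\[
\rho=2\nu+2\nu\beta(1+\log_2d).
\]
Finally, $\nu=O(\sqrt{d/k})$ and $\beta=O(\log^2(dM))$.
\end{proof}

\subsection{Hierarchies as Convex Circuits}
\label{subsec:circuits}

\begin{definition}[Convex circuit]
A convex circuit of fan-in $k$ is a finite sequence of nodes $v$, each computing a function $h_v$ of $\bm p\in\R^d_+$. An \emph{input} computes some $p_i$ or the constant $0$. A \emph{gate} computes $h_v=\varphi_v(h_{w_1},\ldots,h_{w_m})$, where $m\le k$, the arguments $w_j$ are earlier nodes, and $\varphi_v$ is the support function of a nonempty compact subset of $\R^m_+$. The last node is the output.
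\end{definition}

Each $h_v$ is convex, nondecreasing, and positively homogeneous, hence also subadditive. Maxima and nonnegative linear combinations are examples of gates.

\begin{lemma}[Reduction to circuits]\label{l:circuit}
For a hierarchy of size $N$ and span at most $k$, there is a convex circuit of fan-in $k$ with $O(N^5)$ gates whose output $h$ satisfies
\[
h(\bm p)\le h_\K(\bm p)\le h(\bm p)+1/N,\qquad\bm p\in[0,1]^d.
\]
\end{lemma}

\begin{proof}
Give strategy $i$ the value $p_i$ and the outside option the value $0$. Working backward, give each option the average of its successors' values, weighted by its column of $\bm W^i$. Give a group whose options have values $\bm y$ the value $h_{\K^{i,j}}(\bm y)$. All values lie in $[0,1]$. By backward induction, the average payoff of a group is at most its value, with equality everywhere when each group chooses a maximizer. Thus the first group has value $h_\K(\bm p)$.

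A weighted average is a chain of gates of fan-in two, and a group with at most $k$ options is one gate. Consider a box group with $n$ options and bounds $\bm0\le\bm l\le\bm u\le\one$. For $\bm y\ge\bm0$, its value is
\[
\bm l^T\bm y+\max\{\bm z^T\bm y:\bm0\le\bm z\le\bm u-\bm l,\ \one^T\bm z\le1-\one^T\bm l\}.
\]
Restrict the entries of $\bm z$ to multiples of $1/R$, where $R=N^2$. By rounding down, this lowers the value by at most $n/R$. The restricted maximum is $V(n,\lfloor R(1-\one^T\bm l)\rfloor)$, where $V(0,\tau)=0$ and
\[
V(j,\tau)=\max_t\{V(j-1,\tau-t)+(t/R)y_j\}.
\]
Here $0\le\tau\le R$ and $0\le t\le\min\{\tau,R(u_j-l_j)\}$ are integers. This recursion uses $O(nR^2)$ gates of fan-in two.

The hierarchy has at most $N$ options, so there are $O(N^5)$ gates in all. Each exact value is nondecreasing and $1$-Lipschitz in the maximum norm as a function of its successors' values. The rounding errors therefore add over the layers to at most $N/R=1/N$.
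\end{proof}

We will compare the output on a sparse random set with its output on the sets that define the constraints. To do so, we replace the random set at each gate by a small subset, called its \emph{core}. A gate merges the cores of its arguments, so the union must be compressed again. The next lemma does this in exchange for raising some payoffs to a background level $\bm\sigma$. One background will serve all gates, which is why the bound does not depend on depth.

\begin{lemma}[Compression]\label{l:compress}
Let $g:\R^d_+\to\R$ be convex and nondecreasing, let $G\ge1$, and let $\kappa,m$ be positive integers with $\kappa(m+1)\le d$. There exist
\begin{itemize}
\item a convex nondecreasing function $g^+\ge g$,
\item a list $\mathcal L(I)\subseteq[d]\setminus I$ of $\kappa m$ elements for each $I\subseteq[d]$ with $|I|<\kappa$, and
\item a family $\mathcal B$ of at most $(d+1)^{2\kappa}$ subsets of $[d]$, each with at least $m$ elements,
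\end{itemize}
with the following properties.

(a) If $|I|<\kappa$, $|U|\le G$, and $U\cap\mathcal L(I)=\emptyset$, then $g(\one_U)\le g^+(\one_I)$.

(b) Let $h$ be nondecreasing, and let $\bm\sigma\in\R^d_+$ satisfy $\max_{i\in B}\sigma_i\ge G$ for every $B\in\mathcal B$. If $g(\bm p)\le h(\bm\sigma\vee\bm p)$ for all $\bm p\ge\bm0$, then the same holds for $g^+$.
\end{lemma}

\begin{proof}
Fix $I$ with $|I|<\kappa$. For $i\notin I$, put $\lambda_i=g(\one_I+G\bm e_i)$. Let $\mathcal L(I)$ consist of $\kappa m$ indices with the largest $\lambda_i$, and let $\lambda$ be the smallest of their values.

Write $\bm p_I$ for $\bm p$ with the entries outside $I$ set to zero. For $i\in\mathcal L(I)$, the convex function $\bm p_I\mapsto g(\bm p_I+G\bm e_i)$ has a subgradient $\bm z_i$ at the interior point $\one_I$ of $\R^I_+$. It is nonnegative because $g$ is nondecreasing. Extending $\bm z_i$ by zeros, we have
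\begin{equation}\label{eq:subgrad}
g(\bm p_I+G\bm e_i)\ge\lambda+\bm z_i^T(\bm p-\one_I),\qquad\bm p\ge\bm0.
\end{equation}
Let $\bm z\ge\bm0$ be a centerpoint of these $\kappa m$ vectors in $\R^I$, given by Fact~\ref{f:center}. If $I=\emptyset$, all the vectors are zero. Define
\[
\phi_I(\bm p)=\lambda+\bm z^T(\bm p-\one_I),\qquad g^+=\max\Big\{g,\max_{|I|<\kappa}\phi_I\Big\}.
\]
Then $g^+$ is convex and nondecreasing. Let $\mathcal B$ consist of all sets
\[
B(I,\bm p)=\{i\in\mathcal L(I):(\bm z_i-\bm z)^T(\bm p-\one_I)\ge0\}.
\]
Each has at least $\kappa m/(|I|+1)\ge m$ elements. There are at most $(d+1)^\kappa$ choices of $I$ and, by Fact~\ref{f:count}, at most $(d+1)^\kappa$ sets for each choice.

For (a), put $U'=U\setminus I$. If $U'$ is empty, monotonicity suffices. Otherwise, $\one_{I\cup U}$ is the average of the vectors $\one_I+|U'|\bm e_i$ over $i\in U'$. No such $i$ is in $\mathcal L(I)$, so
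\[
g(\one_U)\le g(\one_{I\cup U})\le\max_{i\in U'}\lambda_i\le\lambda=\phi_I(\one_I)\le g^+(\one_I).
\]

For (b), fix $I$ and $\bm p$, and choose $i\in B(I,\bm p)$ with $\sigma_i\ge G$. Since $i\notin I$, we have $\bm\sigma\vee(\bm p_I+G\bm e_i)\le\bm\sigma\vee\bm p$. By (\ref{eq:subgrad}),
\begin{align*}
\phi_I(\bm p)&\le\lambda+\bm z_i^T(\bm p-\one_I)\\
&\le g(\bm p_I+G\bm e_i)\le h(\bm\sigma\vee\bm p).
\end{align*}
Taking the maximum over $I$ proves (b).
\end{proof}

Let $\mathcal A$ be a family of sets with union $[d]$. Define $\psi(m)>0$ as the minimum, over $B\subseteq[d]$ with $|B|\ge m$, of the fraction of members of $\mathcal A$ that meet $B$.

\begin{proposition}[Random payoffs and constraint sets]\label{p:main}
Let $\kappa\ge4$ be an integer, and let $h$ be the output of a convex circuit of fan-in $k$ with at most $e^\kappa/12$ gates. Let $Z$ contain each element of $[d]$ independently with probability $q\ge1/d$. Let $\theta\in(0,1]$, put
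\[
m_1=\Big\lfloor\frac1{3q\kappa}\Big\rfloor,\qquad m_2=\Big\lfloor\frac\theta{3q\kappa}\Big\rfloor,
\]
and suppose that $m_2\ge1$. Then, with probability at least $3/4$,
\[
h(\one_Z)\le\Gamma\max_{A\in\mathcal A}h(\one_A),
\]
where
\begin{equation}\label{eq:Gamma}
\Gamma=5\kappa^2\log(d+1)\Big(\frac{k\theta+1}{\psi(m_1)}+\frac1{\psi(m_2)}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Put $G_1=\kappa(k\theta+1)$ and $G_2=\kappa$. For $j=1,2$ we have $\kappa(m_j+1)\le2\kappa m_j\le1/q\le d$, so Lemma~\ref{l:compress} applies with $(G_j,m_j)$.

\emph{Step 1: Surrogate functions.} We define a convex nondecreasing function $f_v$ at each node. At an input, $f_v=h_v$. At a gate, let $g_v=\varphi_v(f_{w_1},\ldots,f_{w_m})$. Compress $g_v$ with parameters $(G_1,m_1)$ to obtain $g_v^+$. Then compress $g_v^+$ with parameters $(G_2,m_2)$ to obtain $f_v$. The first compression will reduce a large union to a small core. The second uses shorter lists, which keeps the unions at later gates small. Neither depends on $Z$.

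\emph{Step 2: A common background.} For $j=1,2$, collect the families $\mathcal B$ from the $j$-th compression of all gates. This gives fewer than $(d+1)^{3\kappa}$ sets, each with at least $m_j$ elements. Draw
\[
t_j=\lceil3\kappa\log(d+1)/\psi(m_j)\rceil
\]
members of $\mathcal A$ independently and uniformly. A given collected set is missed by all of them with probability at most $(d+1)^{-3\kappa}$. Hence there is a choice $A_{j1},\ldots,A_{jt_j}$ whose union meets every collected set. Fix these choices and put
\[
\bm\sigma=\sum_{j=1}^2G_j\sum_{r=1}^{t_j}\one_{A_{jr}}.
\]
Then every node satisfies
\begin{equation}\label{eq:background}
f_v(\bm p)\le h_v(\bm\sigma\vee\bm p),\qquad\bm p\ge\bm0.
\end{equation}
This is clear for inputs. If it holds for the arguments of a gate, it holds for $g_v$ because $\varphi_v$ is nondecreasing. Two applications of Lemma~\ref{l:compress}(b) give it for $f_v$.

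\emph{Step 3: Cores.} The lists of each compression define a search in $Z$. Start with $I=\emptyset$. In each round, examine the elements of $\mathcal L(I)$ in a fixed order until a member of $Z$ is found, and add it to $I$. If none is found, the search stops and \emph{succeeds}. If $|I|$ reaches $\kappa$, it stops and \emph{fails}. A successful search returns $I\subseteq Z$ with $|I|<\kappa$ and $Z\cap\mathcal L(I)=\emptyset$.

At the start of a round, every member of $Z$ that this search has examined lies in $I$. Each element of $\mathcal L(I)$ is therefore either unexamined or known to be outside $Z$. The round finds a member with conditional probability at most $q\kappa m_j\le1/3$, so the search fails with probability at most $3^{-\kappa}$.

For a gate $v$, let $I_v'$ and $I_v$ be the final sets of its first and second searches. For the input $p_i$, examine $i$ and put $I_v=Z\cap\{i\}$. For the input $0$, put $I_v=\emptyset$. For a gate $v$, let $U_v$ be the union of the cores $I_w$ of its arguments.

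Computing these cores one after another examines at most $k\kappa^2m_2$ distinct elements. Each newly examined element belongs to $Z$ with conditional probability $q$, and $U_v$ consists of examined members of $Z$. Since $qk\kappa^2m_2\le k\kappa\theta/3$, Fact~\ref{f:tail} gives
\[
\Pr[\,|U_v|>G_1]\le e^{-\kappa}.
\]
A union bound over the gates shows that, with probability at least $3/4$, all searches succeed and $|U_v|\le G_1$ for every gate.

\emph{Step 4: Conclusion.} On this event we claim that $h_v(\one_Z)\le f_v(\one_{I_v})$ for every node. Equality holds at inputs. At a gate, induction and monotonicity give $h_v(\one_Z)\le g_v(\one_{U_v})$. The sets $U_v$ and $I_v'$ lie in $Z$, so they miss the final lists of both searches. Their sizes are at most $G_1$ and $G_2$. Two applications of Lemma~\ref{l:compress}(a) give
\[
g_v(\one_{U_v})\le g_v^+(\one_{I_v'})\le f_v(\one_{I_v}),
\]
which proves the claim.

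Let $I$ be the core of the output. It is covered by at most $\kappa$ members of $\mathcal A$. By (\ref{eq:background}), monotonicity, subadditivity, and homogeneity,
\begin{align*}
h(\one_Z)&\le h(\bm\sigma+\one_I)\\
&\le(G_1t_1+G_2t_2+\kappa)\max_{A\in\mathcal A}h(\one_A).
\end{align*}
Since $t_j\le4\kappa\log(d+1)/\psi(m_j)$, the factor is at most $\Gamma$.
\end{proof}

\subsection{A Lower Bound for Every Depth}
\label{subsec:lower}

Given $d\ge4$, choose a prime $Q$ with $\sqrt d/2\le Q\le\sqrt d$, which exists by Bertrand's postulate. Label $Q^2$ of the strategies by pairs $(\xi,\eta)\in\mathbb F_Q^2$. For $t,y\in\mathbb F_Q$, let
\[
A_{t,y}=\{(\xi,\eta):\xi t+\eta=y\},
\]
and define
\begin{equation}\label{eq:hard}
\D_d=\Big\{\bm x\in\mathcal X:\sum_{i\in A_{t,y}}x_i\le\frac1Q\ \text{ for all }t,y\Big\}.
\end{equation}
These $Q^2\le d$ constraints are link capacities. There are $Q$ stages with $Q$ parallel links each, and route $(\xi,\eta)$ takes link $\xi t+\eta$ in stage $t$.

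\begin{theorem}[Lower bound]\label{t:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge4$ and $k\ge2$, and consider any hierarchy of size $N$ and span at most $k$ that is safe for $\D_d$. Then some $\bm p\in\{0,1\}^d$ satisfies $h_{\D_d}(\bm p)>0$ and
\begin{equation}\label{eq:lower}
h_{\D_d}(\bm p)\ge\frac{c\sqrt{d/k}}{\log^3N\,\log^2d}\;h_\K(\bm p).
\end{equation}
In particular, the price of delegation is at least the factor in (\ref{eq:lower}).
\end{theorem}

\begin{proof}
Take the circuit of Lemma~\ref{l:circuit}, and set the payoffs of the unlabeled strategies to zero. Choose an integer $\kappa\ge4$ with $\kappa=O(\log N)$ such that the circuit has at most $e^\kappa/12$ gates. If $Q<3\kappa\sqrt k$, the factor in (\ref{eq:lower}) is at most $1$ for small $c$, and $\bm p=\bm e_1$ works by safety. We may therefore assume that $Q\ge3\kappa\sqrt k\ge12$.

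A uniformly random set $A_{t,y}$ contains a given labeled strategy with probability $1/Q$, and two given ones with probability at most $1/Q^2$. The Bonferroni inequality yields
\[
\psi(m)\ge\frac mQ-\frac{m^2}{2Q^2}\ge\frac m{2Q},\qquad m\le Q.
\]
Apply Proposition~\ref{p:main} to the $Q^2$ labeled strategies, with $q=1/Q$ and $\theta=1/\sqrt k$. Then $m_2\ge1$, $m_1\ge Q/(6\kappa)$, and $m_2\ge Q/(6\kappa\sqrt k)$. Hence
\[
\psi(m_1)\ge\frac1{12\kappa},\qquad\psi(m_2)\ge\frac1{12\kappa\sqrt k},
\]
and $\Gamma=O(\sqrt k\,\kappa^3\log d)$. Safety gives $h(\one_{A_{t,y}})\le1/Q$. Thus, with probability at least $3/4$,
\begin{equation}\label{eq:Ksmall}
h_\K(\one_Z)\le\frac\Gamma Q+\frac1N\le\frac{\Gamma+1}Q.
\end{equation}

We next bound $h_{\D_d}(\one_Z)$ from below. The size of $Z$ has mean $Q$ and variance at most $Q$. By Chebyshev's inequality, $|Z|\ge Q/2$ except with probability $4/Q\le1/3$. Each $A_{t,y}$ has $Q$ elements. By Fact~\ref{f:tail}, all these sets meet $Z$ in at most $\beta=2+\log(4d)$ elements, except with probability $1/4$.

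The three failure probabilities sum to less than one, so some $Z$ has all three properties. The vector $\one_Z/(\beta Q)$ satisfies every capacity constraint. Its total mass is at most one, since the $Q$ sets $A_{0,y}$ partition the labeled strategies. Therefore
\begin{equation}\label{eq:Dlarge}
h_{\D_d}(\one_Z)\ge\frac{|Z|}{\beta Q}\ge\frac1{2\beta}.
\end{equation}
Combining (\ref{eq:Ksmall}) and (\ref{eq:Dlarge}) proves (\ref{eq:lower}) for $\bm p=\one_Z$. The last statement follows because $\D_d\subseteq\rho\K$ implies $h_{\D_d}\le\rho h_\K$.
\end{proof}

In the game $F\equiv\bm p$, every equilibrium within $\D_d$ has average payoff $h_{\D_d}(\bm p)$. Under any learning rule, the hierarchy earns at most $h_\K(\bm p)$ at all times. Theorems~\ref{t:upper} and~\ref{t:lower} thus answer the Main Problem for polynomial size and polynomially many constraints: the worst-case price is $\sqrt{d/k}$, up to logarithmic factors, for every $2\le k\le d$.

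\begin{remark}[Wide proxies with few inequalities]
Suppose we also allow groups with any number of options whose sets are cut from the simplex by at most $k$ linear inequalities. Then the price for $\D_d$ is still $\Omega(\sqrt d/(k\log^3N\log^2d))$. To see this, keep each such group as one gate and take $\theta=1$. At the payoff $\one_Z$, the value of this gate is attained at a vertex, which has at most $k+1$ nonzero entries. In Proposition~\ref{p:main}, let $U_v$ be the union of the cores of those arguments only. Then $|U_v|\le(k+1)\kappa=G_1$ and $h_v(\one_Z)\le g_v(\one_{U_v})$, which are the only properties of $U_v\subseteq Z$ that were used. The proof of Theorem~\ref{t:lower} now applies with the threshold $Q\ge3\kappa$ and with $\Gamma=O(k\kappa^3\log d)$.
\end{remark}

\section{Application to a road network}
\label{sec:app}

In (\ref{eq:hard}), each route uses many links. A polynomial loss already occurs in the network of Section~\ref{subsec:example}, where each route uses two capacitated links. Its feasible set is
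\[
\D^{\mathrm{net}}=\Big\{\bm x\in\R_+^{n\times n}:\text{all row and column sums are}\le\tfrac1n\Big\}.
\]

\begin{theorem}[Price for the road network]\label{t:net}
Let $n\ge8$.

(a) There is a safe three-layer hierarchy for $\D^{\mathrm{net}}$ with only free groups, size $O(n^4)$, and price at most $4\sqrt{2n}$.

(b) Every safe hierarchy for $\D^{\mathrm{net}}$ of size $N$ and span at most $k$ has price
\[
\Omega\Big(\frac{\sqrt n}{k^{1/3}\log^{5/2}N\,\log^2n}\Big).
\]
\end{theorem}

\begin{proof}
(a) Choose a prime $Q$ with $\sqrt{2n}\le Q\le2\sqrt{2n}\le n$. Label the entries by distinct vectors $\bm\xi\in\mathbb F_Q^2$, and the exits by distinct vectors $\bm\eta\in\mathbb F_Q^2$. Travelers choose freely among $Q^4$ channels, indexed by $\bm w,\bm w'\in\mathbb F_Q^2$. A channel divides the routes into $Q^2$ cells according to the pair $(\bm w^T\bm\xi,\bm w'^T\bm\eta)$. Its single option sends a fraction $1/(nQ)$ of its clients to a proxy for each cell, and the rest to the outside option. Each proxy chooses freely among the routes of its cell and the outside option.

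The routes through any link lie in at most $Q$ cells of a channel, so the hierarchy is safe. Its size is $O(Q^4n^2)=O(n^4)$, and $\K$ is convex and down-closed.

By the integrality of the bipartite matching polytope, the vertices of $\D^{\mathrm{net}}$ are the vectors $\one_Y/n$ with $Y$ a matching. Two routes of $Y$ share a cell in a fraction $1/Q^2$ of the channels. Hence each route of $Y$ is the only member of $Y$ in its cell in at least half of the channels. Spread the travelers uniformly over the channels, and let each proxy whose cell has exactly one member of $Y$ select it. The resulting state is at least $\one_Y/(2nQ)$. Thus $\D^{\mathrm{net}}\subseteq2Q\K$.

(b) Choose the circuit and $\kappa$ as in Theorem~\ref{t:lower}. The claim is trivial if $n<3\kappa k^{2/3}$, so assume otherwise. Let $\mathcal A$ consist of the $n$ rows and $n$ columns. If $m$ routes meet $a$ rows and $b$ columns, then $ab\ge m$ and $a+b\ge2\sqrt m$. Hence $\psi(m)\ge\sqrt m/n$.

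Apply Proposition~\ref{p:main} with $q=1/n$ and $\theta=k^{-2/3}$. Then
\[
\frac1{\psi(m_1)}\le\sqrt{6\kappa n},\qquad\frac1{\psi(m_2)}\le k^{1/3}\sqrt{6\kappa n},
\]
so $\Gamma=O(k^{1/3}\sqrt n\,\kappa^{5/2}\log n)$. Each of the $2n\le d$ constraint sets has $n\ge12$ elements, and the rows partition the routes. The arguments for (\ref{eq:Ksmall}) and (\ref{eq:Dlarge}) therefore apply with $n$ in place of $Q$. The price is at least $n/(2\beta(\Gamma+1))$, where $\beta=2+\log(4n^2)$.
\end{proof}

For bounded span and polynomial size, the loss $n$ of the local design in Section~\ref{subsec:example} can thus be reduced to about $\sqrt n$, and no further. This holds in particular for hierarchies made entirely of box groups, however many options each group has.

\section{Conclusions}

We determined the worst-case price of enforcing linear capacity constraints by delegation. With $d$ strategies, span $k$, and polynomial bounds on the size and the number of constraints, it is $\sqrt{d/k}$ up to logarithmic factors, and three layers attain it. A bounded price for all such constraints requires a proxy that coordinates $d^{1-o(1)}$ options, unless the size grows exponentially in a power of $d$.

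The exact logarithmic factors remain open, as does the sharp dependence on $k$ for the road network. Our lower bounds do not cover tolls, or proxies whose sets respond to the current flows. They suggest that feedback of this kind is the place to look for efficient decentralized designs.

\end{document}
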